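# Pathwise near-optimal performance of stochastic economic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known estimates for stochastic economic MPC with horizon $N$ bound the expected loss over $K$ steps by $K\delta(N)$. We bound the realized loss against any given causal competitor driven by the same noise, with exponential tails and for all $K$ at once. We assume a uniform finite-horizon distributional turnpike, approximate continuity of the finite-horizon values, and a bounded one-step optimal cost. Besides $2K\delta(N)$, the bound involves a single scale: a constant plus the expected gain from choosing the better of two causal trajectories in hindsight. If competitors may start anywhere, no causal controller avoids a loss on this scale, up to constants. For strictly $L^2$ dissipative problems of order $p\ge2$ with bounded storage and a Lipschitz relative value function, the scale is $O(K^{(p-2)/(2p-2)})$. This exponent is attained, and it vanishes for $p=2$.

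## I. INTRODUCTION

The performance of stochastic Model Predictive Control (MPC) without terminal conditions can be analyzed through turnpike properties. In this way, Schießl, Ou, Faulwasser, Baumann and Grüne [1, Theorem 17] obtained

$$\hat J^{cl}_K(X,\mu_N)+\hat V_\infty(X_{\mu_N}(K,X))\le \hat V_\infty(X)+K\delta(N),\qquad \delta(N)\to0. \tag{1}$$

Here $\hat J_K^{cl}$ is the expected closed-loop cost and $\hat V_\infty$ is the infinite-horizon value, both shifted by the optimal stationary cost. Later work derives stability and performance from stochastic dissipativity [2] and treats risk measures of the individual stage costs [3]. For linear-quadratic problems, the expected regret per step decays exponentially in $N$ [4].

These performance estimates do not bound the cost accumulated along the one noise path that a plant experiences. That cost typically fluctuates by $\sqrt K$, which exceeds $K\delta(N)$ until $K$ is of order $\delta(N)^{-2}$. Hence (1) leaves open how far MPC can fall behind another controller in a single run.

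We answer this question for the unchanged MPC algorithm. Let $S_K^{cl}$ and $S_K'$ be the realized costs of MPC and of a causal competitor under the same noise. Let $G(m)$ be the largest expected gain from choosing the better of two causal trajectories after $m$ steps (Definition 6), and let $B$ bound the oscillation of the relative value function. We prove the following.

- For all $N$, $m$ and $t>0$, with probability at least $1-e^{-t}$,
$$S_K^{cl}\le S_K'+2K\delta(N)+(G(m)+B)\Big(3+\frac Km+300t\Big)\quad\text{for all }K.$$
The corresponding exponential moment bound has (1) as a limiting case (Theorem 10).
- The scale $G$ is necessary in every problem. If $G(m)\ge B$, every causal controller loses at least $G(m)/4-2B$ against some competitor, possibly started elsewhere, with probability at least a universal constant. If the stage cost is bounded and the next state depends only on input and noise, the dependence on $t$ is matched as well (Theorem 13).
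- Strict pathwise dissipativity with bounded storage gives $G(m)=o(\sqrt m)$. Strict $L^2$ dissipativity of order $p\geq 2$, with a Lipschitz relative value function, gives $G(m)=O(m^{(p-2)/(2p-2)})$ (Theorem 15). For $p=2$, the realized loss therefore exceeds $2K\delta(N)$ by at most a random constant, whose exponential tail bound is independent of $N$.

Of the hypotheses in [1], we keep the finite-horizon turnpike, in uniform form, and the finite-horizon continuity. Optimal operation and both infinite-horizon hypotheses are dropped. We add that the one-step optimal cost is bounded. In the setting of [1] this is automatic on compact state spaces and for the Lévy–Prokhorov and total variation metrics. It excludes linear-quadratic problems on $\mathbb R^n$.

The closest earlier work concerns pathwise optimality of exactly optimal controls [6], [7], including a logarithmic bound on the realized loss of the linear-quadratic-Gaussian regulator [8]. Concentration on the scale $\sqrt K$ is well known for Markov decision processes, see, e.g., [9]. Our contribution is to identify the right scale for each nonlinear problem and to show that MPC attains it up to the term $2K\delta(N)$.

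Several tools are borrowed. The cost decomposition goes back to Mandl [10], and oscillation bounds for rolling horizons are classical, cf. [11]. Trading variance against excess cost is the mechanism behind fast rates in statistical learning [12]. We also use the martingale John–Nirenberg argument [13], a variant of Khas'minskii's lemma [14], and Freedman's exponential supermartingale [15].

Section II fixes the setting, and Section III recalls the algorithm. Section IV proves the upper and lower bounds. Section V treats examples, among them a constrained version of the one in [1], and Section VI concludes.

## II. SETTING AND PRELIMINARIES

### A. Problem formulation

Let $\mathcal X,\mathcal U,\mathcal W$ be Borel spaces. Let $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ and $g:\mathcal X\times\mathcal U\to\mathbb R$ be Borel, with $g$ bounded from below. For i.i.d. noise $\mathbf W=(W(k))_{k\geq 0}$, the system and its realized cost are

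$$X(k+1)=f(X(k),U(k),W(k)),\qquad S_K=\sum_{k=0}^{K-1}g(X(k),U(k)). \tag{2}$$

The optimal control problem on horizon $N$ is to minimize $\mathbb E[S_N]$.

**Definition 1 (Causal trajectory).** Let $\xi$ be a random element of a Borel space, independent of $\mathbf W$, and put $\mathcal F_k=\sigma(\xi,W(0),\dots,W(k-1))$. A solution $\mathbf Z=(\mathbf X,\mathbf U)$ of (2) is *causal* if $X(0)$ is $\mathcal F_0$-measurable and each $U(k)$ is $\mathcal F_k$-measurable.

This includes random initial values and randomized, history-dependent controls. Trajectories that we compare share $\xi$ and $\mathbf W$, but may have different initial values. Primes and superscripts on $S_K$ and similar quantities indicate the trajectory.

If $(\xi,W(0),\dots,W(j-1))$ is frozen, the remainder of a causal pair is again a causal pair. By Fubini's theorem, a bound valid for all causal pairs therefore holds for the remainders, conditionally on $\mathcal F_j$. Summing over values extends this to bounded stopping times. We call this *restarting*. In particular, bounds over all pairs need only be checked for constant $\xi$.

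### B. Stochastic distributional turnpike

Fix a metric $d_D$ on the probability measures on $\mathcal X$ and a probability measure $P^s$. We write $P_X$ for the law of $X$ and $\delta_x$ for the Dirac measure at $x$.

**Definition 2 (Uniform turnpike).** The problem has the *uniform finite-horizon distributional turnpike property* if there are $s\in(0,1]$ and a sequence $\vartheta(l)\to0$ with the following property. For all $x\in\mathcal X$ and $n,l\in\mathbb N$, each optimal trajectory on horizon $n$ with initial law $(1-s)P^s+s\delta_x$ satisfies $d_D(P_{X(k)},P^s)\le\vartheta(l)$ for all but at most $l$ indices $k\in\{0,\dots,n\}$.

In [1], $\vartheta$ may depend on the initial value, although the proof of (1) uses one $\vartheta$ for all closed-loop states. In [2], uniformity is required on a ball. A ball around $P^s$ contains all the above mixtures for small $s$ if $d_D$ is the Lévy–Prokhorov metric, the total variation metric, or a Wasserstein metric on a bounded space.

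### C. Stochastic dynamic programming

Put

$$\mathsf P\psi(x,u)=\mathbb E[\psi(f(x,u,W(0)))],\qquad T\psi(x)=\inf_u\{g(x,u)+\mathsf P\psi(x,u)\},$$

and let $V_0=0$ and $V_n=TV_{n-1}$. As in [1], we suppose that minimizers exist and are selected measurably. Precisely, a Borel map $\mu_n$ attains the infimum defining $V_n$.

By backward induction, the optimal value for the initial value $X$ is $\mathbb E[V_n(X)]$, and it is attained by applying $\mu_n,\dots,\mu_1$ in turn. The operator $T$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. We write $\operatorname{osc}\psi=\sup\psi-\inf\psi$.

## III. STOCHASTIC MPC ALGORITHM

We study the implementable scheme [1, Algorithm 2]. At each time $k$ it does the following.

1. Observe the realization $x$ of $X(k)$.
2. Minimize $\mathbb E[S_N]$ from the deterministic initial value $x$.
3. Apply the first optimal input $\mu_N(x)$.

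The closed loop $\mathbf Z^{cl}$ is causal. Our results hold for every initial value and every Borel choice of $\mu_N$.

## IV. PERFORMANCE ESTIMATES

The continuity of the values at $P^s$ is measured by

$$\gamma(n,\rho)=\sup\Big\{\Big|\int V_{n'}\,dP-\int V_{n'}\,dP^s\Big| : n'\ge n,\ d_D(P,P^s)\le\rho\Big\}.$$

The following is assumed throughout this section.

**Assumption 3.**

(i) The turnpike property of Definition 2 holds.

(ii) $\gamma(n,\rho)\to0$ as $n\to\infty$ and $\rho\to0$.

(iii) $V_1=\inf_u g(\cdot,u)$ is bounded.

Condition (ii) is the approximate continuity from [1]. Condition (iii) holds if $\mathcal X$ is compact and $g$ is continuous. For the Lévy–Prokhorov and total variation metrics, it follows from (ii) whenever the values at $P^s$ are finite, as they are in [1]. Indeed, $P=(1-\rho)P^s+\rho\delta_x$ gives $\rho|V_n(x)-\int V_n\,dP^s|\le\gamma(n,\rho)$, and $V_n\geq V_1+(n-1)\inf g$.

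We first turn these distributional conditions into a pointwise estimate.

**Lemma 4.** There are a bounded Borel function $v$ and a number $\ell^*$ with $Tv=v+\ell^*$ and

$$\delta(N):=\operatorname{osc}(V_{N-1}-v)\to0 .$$

The residual $r(x,u)=g(x,u)-\ell^*+\mathsf Pv(x,u)-v(x)$ satisfies

$$r\ge0,\qquad r(x,\mu_N(x))\le\delta(N)\quad\text{for all }x\text{ and }N. \tag{3}$$

*Proof.* By (iii), each $V_n$ is bounded. Let $n,n'\ge N\ge2l$ and $e_j=V_{n-j}-V_{n'-j}$. Let $\mathbf X$ be optimal on horizon $n'$ and $\mathbf X'$ optimal on horizon $n$. Using the first $j\le N$ inputs of each trajectory in the other problem gives

$$\mathbb E[e_0(X(0))]-\mathbb E[e_0(X'(0))]\le\mathbb E[e_j(X(j))]-\mathbb E[e_j(X'(j))]. \tag{4}$$

Take the initial laws $(1-s)P^s+s\delta_x$ and $(1-s)P^s+s\delta_{x'}$. The left side is then $s(e_0(x)-e_0(x'))$. For some $j\le2l$, both laws at time $j$ are within $\vartheta(l)$ of $P^s$. Hence

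$$\operatorname{osc}(V_n-V_{n'})\le \tfrac4s\,\gamma(N-2l,\vartheta(l)).$$

With $l=\lfloor N/4\rfloor$, the right side tends to zero. So, for fixed $x_0$, the functions $V_n-V_n(x_0)$ converge uniformly to a bounded Borel function $v$, and $\delta(N)\to0$. Nonexpansiveness gives $V_{n+1}-V_n(x_0)\to Tv$. Thus $Tv-v$ is a constant $\ell^*$, and $r\ge0$.

Finally, put $e=v-V_{N-1}$. At $(x,\mu_N(x))$ we have $g+\mathsf Pv\le V_N(x)+\sup e$, while $v(x)+\ell^*=Tv(x)\ge V_N(x)+\inf e$. Subtracting proves (3). ∎

We call $v$ the *relative value function* and fix $B>0$ with $\operatorname{osc}v\le B$. The *realized excess cost* of a trajectory is

$$C_K=S_K-K\ell^*+v(X(K))-v(X(0)).$$

It decomposes as $C_K=R_K+M_K$, where

$$R_K=\sum_{k<K}r(X(k),U(k)),\qquad M_K=\sum_{k<K}\big[v(X(k+1))-\mathsf Pv(X(k),U(k))\big].$$

For a causal trajectory, $M$ is a martingale, $R$ is nondecreasing, and $R_{k+1}$ is $\mathcal F_k$-measurable. In particular, $\mathbb E[C_K]\ge0$. By (3), $R_K^{cl}\le K\delta(N)$. For any two trajectories,

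$$|(C_K-C_K')-(S_K-S_K')|\le2B. \tag{5}$$

**Remark 5.** Suppose that the remaining hypotheses of [1] hold too. The argument based on (4) then also applies with $\hat V_\infty$ as one of the two value functions, and shows that $\hat V_\infty(X)-\mathbb E[v(X)]$ is constant in $X$. Dynamic programming identifies $\ell^*$ with the stationary cost. Thus (1) is the statement $\mathbb E[C_K^{cl}]\le K\delta(N)$.

For a causal pair, put

$$L_k=M_k-M_k',\qquad q_k=\mathbb E[(L_{k+1}-L_k)^2\mid\mathcal F_k],\qquad Q_K=\sum_{k<K}q_k .$$

The increment $L_{k+1}-L_k$ is the conditionally centered version of $v(X(k+1))-v(X'(k+1))$. Therefore $|L_{k+1}-L_k|\le2B$, $q_k\le B^2$, and

$$\mathbb E[L_m^2]\le\sum_{k=1}^m\mathbb E\big[(v(X(k))-v(X'(k)))^2\big]. \tag{6}$$

**Definition 6 (Hindsight gain).** The *hindsight gain* on $m$ steps is

$$G(m)=\sup\mathbb E\big[-\min\{C_m,C_m'\}\big],$$

where the supremum runs over all causal pairs. A number $b\ge B$ is an *admissible scale* for $m$ if $\mathbb E|L_m|\le4b$ for every causal pair with $R_m+R_m'\le b+B$ almost surely.

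Up to an error of at most $B$, the number $G(m)$ measures how far the smaller of two realized costs can lie below $m\ell^*$ on average.

**Lemma 7.** The function $G$ is nondecreasing, $0\le G(m)\le\frac12B\sqrt m$, and $G(m)+B$ is an admissible scale for $m$.

*Proof.* Taking two copies of a trajectory generated by $\mu_n$, with $n\to\infty$, gives $G\ge0$. Extending a pair by one step of $\mu_n$ lowers $\mathbb E[-\min\{C,C'\}]$ by at most $\delta(n)$, by Jensen's inequality. This gives monotonicity.

Since $\mathbb E[-\min\{M_m,M_m'\}]=\frac12\mathbb E|L_m|$, we have

$$\tfrac12\mathbb E|L_m|-\mathbb E[R_m+R_m']\le\mathbb E[-\min\{C_m,C_m'\}]\le\tfrac12\mathbb E|L_m|.$$

The right inequality and (6) give the upper bound on $G$. For $b=G(m)+B$ and $R_m+R'_m\le b+B$, the left inequality gives $\mathbb E|L_m|\le2G(m)+2(b+B)=4b$. ∎

### A. Non-average performance

Admissibility concerns a first moment at one time. The next two lemmas upgrade it to an exponential bound at all times. In both, $b$ is an admissible scale for $m$, the pair $(\mathbf Z,\mathbf Z')$ is causal, and

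$$A_k=R_k+R_k'+\frac{kb}{m},\qquad \tau(j)=\min\{k\ge j: A_{k+1}-A_j>b\}.$$

Each $\tau(j)$ is a stopping time with $\tau(j)\le j+m$, and $\tau(j)$ is nondecreasing in $j$.

**Lemma 8.** For every bounded stopping time $j$,

$$\mathbb E[Q_{\tau(j)+1}-Q_j\mid\mathcal F_j]\le81b^2 .$$

*Proof.* By restarting, we may take $j=0$. Write $\tau=\tau(0)$, so that $A_\tau\le b$.

Choose $n$ with $2m\delta(n)\le B$, and let both trajectories switch to $\mu_n$ at time $\tau$. The modified pair is causal and has total residual at most $b+B$ at time $m$. Its martingale agrees with $L$ up to time $\tau$. Admissibility and optional sampling give $\mathbb E|L_\tau|\le4b$.

Let $\sigma\le\sigma'\le\tau$ be stopping times. Restart the last bound at $\sigma$. Since $\sigma'\le\tau(\sigma)$, optional sampling yields

$$\mathbb E\big[|L_{\sigma'}-L_\sigma|\ \big|\ \mathcal F_\sigma\big]\le4b. \tag{7}$$

Put $\sigma_0=0$ and

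$$\sigma_{i+1}=\tau\wedge\inf\{k>\sigma_i:|L_k-L_{\sigma_i}|\ge8b\},\qquad D_i=L_{\sigma_{i+1}}-L_{\sigma_i}.$$

Then $|D_i|\le10b$. Moreover, $D_i=0$ on $\{\sigma_i=\tau\}$, and $|D_i|\ge8b$ on $\{\sigma_{i+1}<\tau\}$. Markov's inequality and (7) give $\mathbb P(\sigma_i<\tau)\le2^{-i}$. Using (7) again, $\mathbb E[D_i^2]\le10b\cdot4b\cdot2^{-i}$. The $D_i$ are orthogonal, so

$$\mathbb E[Q_\tau]=\mathbb E[L_\tau^2]=\sum_i\mathbb E[D_i^2]\le80b^2 .$$

Adding $q_\tau\le b^2$ proves the claim. ∎

**Lemma 9.** Let $\kappa\in(0,1]$, $\theta=\kappa/(300b)$, and

$$H_K=C_K-C_K'-(1+\kappa)R_K+(1-\kappa)R_K'-\kappa b\Big(1+\frac Km\Big).$$

Then $\mathbb E[e^{\theta H_K}]\le1$ for all $K$, and $\mathbb P(\sup_K H_K>t/\theta)\le e^{-t}$ for all $t>0$.

*Proof.* Note that $H_K=L_K-\kappa A_K-\kappa b$. Define

$$\Phi_k=\mathbb E\Big[\sum_{i\ge k}q_i\,e^{-(A_i-A_k)/b}\ \Big|\ \mathcal F_k\Big].$$

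Split the sum at the bounded stopping times $k_0=k$ and $k_{l+1}=\tau(k_l)+1$. Since $A_{k_l}-A_k\ge lb$, Lemma 8 gives

$$0\le\Phi_k\le\frac{81b^2}{1-e^{-1}}\le130b^2 .$$

With $a_k=A_{k+1}-A_k$, we also have $\Phi_k=q_k+e^{-a_k/b}\,\mathbb E[\Phi_{k+1}\mid\mathcal F_k]$. Hence $\Gamma_k=1+\Phi_k/(130b^2)$ lies in $[1,2]$ and satisfies

$$e^{-a_k/b}\,\mathbb E[\Gamma_{k+1}\mid\mathcal F_k]\le\Gamma_k-\frac{q_k}{130b^2}\le\Gamma_k\,e^{-q_k/(260b^2)} .$$

Consequently,

$$Y_k^{(1)}=\Gamma_k\exp\Big(\frac{Q_k}{260b^2}-\frac{A_k}{b}\Big)$$

is a supermartingale.

Put $\omega=\kappa^2/300$ and $\eta=\theta/(1-\omega)$. We have $2B\eta\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So $Y_k^{(2)}=\exp(\eta L_k-\eta^2Q_k)$ is a supermartingale. By Hölder's inequality,

$$Y_k=e^{-\omega}\big(Y_k^{(1)}\big)^{\omega}\big(Y_k^{(2)}\big)^{1-\omega}$$

is one too, and $Y_0\le1$. The coefficient of $Q_k$ in its exponent is

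$$\frac{\omega}{260b^2}-\frac{\theta^2}{1-\omega}=\frac{\omega}{b^2}\Big(\frac1{260}-\frac1{300(1-\omega)}\Big)\ge0 .$$

Since $\omega=\theta\kappa b$ and $\Gamma_k\geq1$, it follows that $Y_k\ge e^{\theta H_k}$. Taking expectations proves the first claim. The maximal inequality for nonnegative supermartingales proves the second. ∎

We can now state the main result.

**Theorem 10.** Let Assumption 3 hold, let $N,m\in\mathbb N$, and put $b=G(m)+B$. Then the following holds for every causal competitor $\mathbf Z'$.

(i) For all $K\in\mathbb N$ and $\kappa\in(0,1]$, with $\theta=\kappa/(300b)$,

$$\frac1\theta\ln\mathbb E\Big[e^{\theta(C_K^{cl}-C_K')}\Big]\le(1+\kappa)K\delta(N)+\kappa b\Big(1+\frac Km\Big). \tag{8}$$

(ii) For every $t>0$, with probability at least $1-e^{-t}$,

$$S_K^{cl}\le S_K'+2K\delta(N)+b\Big(3+\frac Km+300t\Big)\quad\text{for all }K\in\mathbb N. \tag{9}$$

If the horizon $N_k$ is used at time $k$, both statements hold with $\sum_{k<K}\delta(N_k)$ in place of $K\delta(N)$.

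*Proof.* By Lemma 7, $b$ is admissible. Apply Lemma 9 to $(\mathbf Z^{cl},\mathbf Z')$, using $R_K'\ge0$ and the bound on $R_K^{cl}$ from (3). This gives (i). For (ii), take $\kappa=1$ and use (5) with $2B\le2b$. ∎

To recover (1), apply Jensen's inequality in (8) and let $\kappa\to0$. Then take the competitor generated by $\mu_n$ and let $n\to\infty$.

For $1\le t\le K$, the choice $m=\lceil K/t\rceil$ bounds the last term of (9) by

$$304\,t\,\big(G(\lceil K/t\rceil)+B\big). \tag{10}$$

With only the general bound of Lemma 7, this is the familiar order $\sqrt{Kt}$. Section IV-C shows when it is smaller.

The next corollary is an almost sure counterpart of the overtaking estimate in [1].

**Corollary 11.** For every causal competitor, almost surely, for all sufficiently large $K$,

$$S_K^{cl}\le S_K'+2K\delta(N)+603\,\big(G(\lceil K/\ln\ln K\rceil)+B\big)\ln\ln K .$$

*Proof.* For large $j$, put $h_j=\ln\ln2^{j+1}$ and apply (9) with $m_j=\lceil2^j/h_j\rceil$ and $t=2\ln j$. By the Borel–Cantelli lemma, almost surely only finitely many of these bounds fail. For $2^j\le K<2^{j+1}$ and large $j$, we have $m_j\le\lceil K/\ln\ln K\rceil$ and

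$$3+K/m_j+600\ln j\le3+2h_j+600\ln j\le603\ln\ln K .$$

The monotonicity of $G$ completes the proof. ∎

The estimate in expectation also extends to competitors that know something about the future. The argument follows the use of mutual information in [16].

**Corollary 12.** Let $\zeta$ be a random element of a Borel space whose mutual information with $(\xi,\mathbf W)$ is $I<\infty$. Suppose that the initial value and the inputs of $\mathbf Z'$ are as in Definition 1, but may also depend on $\zeta$. Then, for all $K$ and $m$,

$$\mathbb E[S_K^{cl}]\le\mathbb E[S_K']+2K\delta(N)+(G(m)+B)\Big(3+\frac Km+300I\Big).$$

*Proof.* Let $\mathbb E_0$ denote expectation under the product of the laws of $\zeta$ and $(\xi,\mathbf W)$. Under this law, $\mathbf Z'$ is causal. The variable $D=C_K^{cl}-C_K'$ is bounded above, and the Donsker–Varadhan inequality states that $\theta\,\mathbb E[D]\le I+\ln\mathbb E_0[e^{\theta D}]$. Now use (8) with $\kappa=1$, and (5). ∎

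### B. Lower bounds

The fluctuation term in (9) cannot be avoided by a different choice of controller.

**Theorem 13.** There is a universal constant $c_*>0$ with the following property. Let $G(m)\ge B$, and let $\mathbf Z$ be any causal trajectory.

(i) Some causal competitor, possibly with a different initial value, satisfies

$$\mathbb P\big(S_m-S_m'\ge\tfrac14G(m)-2B\big)\ge c_* .$$

(ii) Suppose that $g$ is bounded and $f(x,u,w)$ does not depend on $x$. Then, for each $t\in\mathbb N$, some causal competitor with the same initial value as $\mathbf Z$ satisfies

$$\mathbb P\Big(S_{tm}-S_{tm}'\ge t\big(\tfrac14G(m)-2B-\operatorname{osc}g\big)\Big)\ge c_*^{\,t} .$$

*Proof.* Write $G=G(m)$ and $b=G+B\le2G$. Fix $n$ with $m\delta(n)\le G$. Choose three trajectories that depend on the noise alone: $\mathbf Z^0$ is generated by $\mu_n$, and $\mathbf Z^1,\mathbf Z^2$ satisfy $\mathbb E[-\min\{C_m^1,C_m^2\}]\ge G/2$. This choice does not depend on $\mathbf Z$.

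(i) Let $\Lambda>8$. Let $\tilde{\mathbf Z}$ follow $\mathbf Z$ until the first $k$ with $R_{k+1}>\Lambda G$, and apply $\mu_n$ from that time on. Then $\tilde R_m\le(\Lambda+1)G$. The variable

$$D=\tilde C_m-\min\{C_m^1,C_m^2\}$$

has mean at least $G/2$. Two applications of Lemma 9 with $\kappa=1$ give

$$\mathbb P\big(D>(2\Lambda+6+600z)G\big)\le2e^{-z}\qquad(z>0).$$

Hence $\|D^+\|_{L^2}\le(2\Lambda+1206)G$. By the Cauchy–Schwarz inequality, $G/2\le G/4+\|D^+\|_{L^2}\,\mathbb P(D\ge G/4)^{1/2}$, and so

$$\mathbb P(D\ge G/4)\ge(8\Lambda+4824)^{-2}.$$

Next, apply Lemma 9 to $(\mathbf Z^0,\mathbf Z)$ with $\kappa=\frac12$ and tail parameter $z=(\Lambda-8)/2400$. Outside an event of probability at most $e^{-z}$,

$$C_m-C_m^0\ge\tfrac12R_m-\tfrac72G-1200Gz .$$

On $\{R_m>\Lambda G\}$, the right side is at least $G/2$. On $\{R_m\le\Lambda G\}$, we have $\tilde C_m=C_m$. Therefore

$$\mathbb P\Big(C_m-\min_{i=0,1,2}C_m^i\ge G/4\Big)\ge(8\Lambda+4824)^{-2}-e^{-(\Lambda-8)/2400}.$$

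Fix $\Lambda$ so large that the right side is positive, and call it $3c_*$. Let the competitor be $\mathbf Z^i$, with $i$ drawn uniformly and independently of everything else. Then (5) gives (i).

(ii) Divide time into $t$ blocks of length $m$. In each block, the competitor draws a new index $i$ and applies the inputs of $\mathbf Z^i$, evaluated on the noise of that block. Since $f$ does not depend on $x$, its states agree with those of this copy of $\mathbf Z^i$ except at the first instant of the block. The two block costs thus differ by at most $\operatorname{osc}g$.

Condition on the initial randomness of $\mathbf Z$, the earlier noise and the earlier indices. By the proof of (i), $\mathbf Z$ loses at least $G/4-2B-\operatorname{osc}g$ in the block with conditional probability at least $c_*$. Multiplying these probabilities proves (ii). ∎

Part (ii) matches (10) up to constant factors in the loss and in the exponent of the probability, as soon as $G(m)\ge 8(2B+\operatorname{osc}g)$. Part (i) also tells us exactly when the fluctuation term can be made independent of $K$.

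**Corollary 14.** The function $G$ is bounded if and only if there is a constant $c$ such that

$$\mathbb P\Big(\sup_K\big[S_K^{cl}-S_K'-2K\delta(N)\big]>c(1+t)\Big)\le e^{-t} \tag{11}$$

for all $N$, all $t>0$ and all causal competitors.

*Proof.* If $G$ is bounded, replace $b$ by $\sup G+B$ in (9) and let $m\to\infty$. The exceptional events increase with $m$, so (11) follows.

If $G$ is unbounded and $c$ is given, choose $t$ with $e^{-t}<c_*$. Then choose $m$ with $G(m)/4-2B>c(1+t)+1$, and $N$ with $2m\delta(N)\le1$. Theorem 13(i) contradicts (11). ∎

### C. Performance under strict dissipativity

We now estimate $G$ using stochastic dissipativity in the sense of [2], [5]. Let $\mathbf Z^s$ be a causal trajectory with $X^s(k)\sim P^s$ and constant expected stage cost $\ell^s<\infty$. Let $d$ be a distance between random variables. We suppose that

$$\mathbb E[g(X(k),U(k))]-\ell^s+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge\alpha\big(d(X(k),X^s(k))\big) \tag{12}$$

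along all causal trajectories. Here $\alpha\in\mathcal K_\infty$, and the storage $\lambda$ is a bounded real functional of time and of the random variable. Thus (12) is a condition on expectations only. Note that we impose it for all causal inputs, whereas [2] considers inputs that are functions of the state.

**Theorem 15.** Let Assumption 3 and (12) hold.

(i) Let $d$ be the Ky Fan metric and $d_D$ the Lévy–Prokhorov metric, or let $d$ be an $L^q$ distance and $d_D$ the Wasserstein distance of the same order. Then $G(m)=o(\sqrt m)$.

(ii) Let $d$ be the $L^2$ distance, let $\alpha(\rho)\ge\alpha_0\rho^p$ with $\alpha_0>0$ and $p\ge2$, and let $v$ be Lipschitz. Then

$$G(m)=O\big(m^{(p-2)/(2p-2)}\big).$$

In particular, (11) holds if $p=2$.

*Proof.* We first show that every admissible scale $b$ for $m$ satisfies

$$G(m)\le604\,b. \tag{13}$$

Let $\mathbf Z^0$ be generated by $\mu_n$. Since $\mathbb E[C_m^0]\ge0$, every causal pair satisfies

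$$\mathbb E[-\min\{C_m,C_m'\}]\le\mathbb E[(C_m^0-C_m)^+]+\mathbb E[(C_m^0-C_m')^+].$$

By Lemma 9 with $\kappa=1$, each term on the right is at most $2m\delta(n)+302b$. Letting $n\to\infty$ gives (13). It therefore suffices to find $b\ge B$ such that $R_m+R_m'\le2b$ implies $\mathbb E[L_m^2]\le16b^2$.

Since $\mathbb E[C_1^s]\ge0$, we have $\ell^s\ge\ell^*$. Sum (12) over $k=0,\dots,m$, choosing the last input with residual at most $1$. This gives a constant $c_0$ such that all causal trajectories satisfy

$$\sum_{k=1}^m\alpha\big(d(X(k),X^s(k))\big)\le c_0+\mathbb E[R_m]. \tag{14}$$

(i) Given a random variable $X$, let $\tilde X$ equal $X$ on $\{v(X)>v(X^s(k))\}$ and $X^s(k)$ elsewhere. Then

$$d_D(P_{\tilde X},P^s)\le d(\tilde X,X^s(k))\le d(X,X^s(k))=:\rho .$$

Passing to the limit $n'\to\infty$ in the definition of $\gamma$ gives, for every $n$,

$$\mathbb E\big[(v(X)-v(X^s(k)))^+\big]=\mathbb E[v(\tilde X)]-\int v\,dP^s\le\gamma(n,\rho).$$

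The negative part is treated in the same way. Hence $\mathbb E[(v(X)-v(X^s(k)))^2]\le\min\{2B\gamma(n,\rho),B^2\}$. By Assumption 3(ii), for every $\varepsilon>0$ there is $c_\varepsilon$ such that this second moment is at most $\varepsilon+c_\varepsilon\alpha(\rho)$.

If $R_m+R_m'\le2b$, then (6) and (14) give

$$\mathbb E[L_m^2]\le4\varepsilon m+4c_\varepsilon(c_0+b).$$

So $b=\sqrt{\varepsilon m}$ is admissible for large $m$. Since $\varepsilon$ is arbitrary, (13) proves (i).

(ii) If $R_m\le2b$, Hölder's inequality and (14) give

$$\sum_{k=1}^md(X(k),X^s(k))^2\le m^{1-2/p}\Big(\frac{c_0+2b}{\alpha_0}\Big)^{2/p}.$$

The same holds for $\mathbf Z'$. By (6), the Lipschitz property and $b\ge B$, we obtain $\mathbb E[L_m^2]\le c_1m^{1-2/p}b^{2/p}$, with $c_1$ independent of $m$ and $b$. This is at most $16b^2$ if $b$ is a sufficiently large multiple of $m^{(p-2)/(2p-2)}$. ∎

## V. EXAMPLES

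### A. Sharpness of the exponents

Let $\mathcal X=\mathcal U=[-1,1]$ and $p\ge2$, let $W(k)=\pm1$ with equal probabilities, and consider

$$f(x,u,w)=uw,\qquad g(x,u)=x+|u|^p .$$

Then $V_n(x)=x$ and $\mu_n=0$ for $n\ge1$. Assumption 3 holds with $P^s=\delta_0$ and the Wasserstein distance of order two. We may take $v(x)=x$, so $\delta(N)=0$ for $N\ge2$.

With $\lambda(X)=\mathbb E[|X|^p-X]$, the left side of (12) equals $\mathbb E|X(k)|^p\ge\|X(k)\|_{L^2}^p$. Thus Theorem 15(ii) applies. On the other hand, the constant inputs $\varepsilon$ and $-\varepsilon$ give

$$G(m)\ge\varepsilon\,\mathbb E\Big|\sum_{k<m}W(k)\Big|-m\varepsilon^p\ge\varepsilon\sqrt{m/3}-m\varepsilon^p .$$

The last step uses Hölder's inequality and the bound $3m^2$ on the fourth moment of the sum. Choosing $\varepsilon^{p-1}=1/(4\sqrt m)$ shows that $G(m)$ has exactly the order $m^{(p-2)/(2p-2)}$.

If instead $\mathcal U=\{-1,1\}$, all controls are optimal, and $X(k)$ is uniform on $\{-1,1\}$ for $k\ge1$. Assumption 3 holds with this law as $P^s$, and $G(m)\ge\sqrt{m/3}$. So a distributional turnpike alone does not improve on the order $\sqrt m$. Both variants satisfy the structural conditions of Theorem 13(ii).

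### B. A nonlinear problem

The example in [1] has dynamics $x^+=(u-x)^2+w$ and stage cost $x^2+25u^2$. The noise equals $1$ with probability $0.7$ and $0.25$ with probability $0.3$. We use $y=x-u$ as the input and add the constraint $y\in[0,3]$. On $\mathcal X=[0,10]$, this gives

$$f(x,y,w)=y^2+w,\qquad g(x,y)=x^2+25(x-y)^2 .$$

Theorem 10, Corollary 14 and (13) use Assumption 3 only through the conclusion of Lemma 4. We verify that conclusion directly, and then show that $G$ is bounded.

Since $f$ does not depend on $x$, the functions $V_n$ have a common Lipschitz constant, and hence a common bound $B_0$ on their oscillation. Replacing $(x,y)$ by $(ax,ay)$ with $a\in[0,1]$ shows inductively that $V_n(x)-x^2$ is nondecreasing for $n\ge1$. In particular, $V_n$ is nondecreasing.

Use the input $(y+y')/2$ at the state $(x+x')/2$. Since $g$ is a quadratic form and $y\mapsto y^2$ is convex,

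$$2V_n\Big(\frac{x+x'}2\Big)\le g(x,y)+g(x',y')-\frac{(x-x')^2}{2}+2\,\mathbb E\Big[V_{n-1}\Big(\frac{y^2+y'^2}2+W(0)\Big)\Big].$$

Iterating along any causal pair gives

$$\frac12\sum_{k<n}\mathbb E\big[(X(k)-X'(k))^2\big]\le\mathbb E[S_n+S_n']-2\inf V_n . \tag{15}$$

A trajectory that is optimal on a horizon of at least $N$ satisfies $\mathbb E[S_N]\le\sup V_N+B_0$. By (15), two such trajectories satisfy $\mathbb E[(X(j)-X'(j))^2]\le8B_0/N$ for some $j<N$. Then (4) and the common Lipschitz constant give $\operatorname{osc}(V_n-V_{n'})=O(N^{-1/2})$, uniformly in $n,n'\ge N$. The rest of the proof of Lemma 4 applies unchanged.

Next, $\mathbb E[S_n]\le n\ell^*+B+\mathbb E[R_n]$ and $V_n\ge n\ell^*-B$. Use (15) with $n=m+1$, together with (6), the Lipschitz continuity of $v$ and the boundedness of $r$. This yields a constant $c_2$ with

$$\mathbb E[L_m^2]\le c_2\big(1+\mathbb E[R_m+R_m']\big)\quad\text{for all }m .$$

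Hence one large constant is an admissible scale for all $m$. By (13), $G$ is bounded, and (11) holds.

In contrast, $v(x)-x^2$ is nondecreasing, so $v(y^2+1)-v(y^2+\frac14)\ge\frac{15}{16}$. Every causal trajectory therefore has $\mathbb E[M_K^2]\ge0.18K$. The martingale part of each cost has standard deviation of order $\sqrt K$, yet the loss of MPC beyond $2K\delta(N)$ is bounded above for all time by one random variable with an exponential tail.

## VI. CONCLUSION

Under a uniform finite-horizon turnpike, approximate continuity and a bounded one-step optimal cost, the estimate of [1] extends from expected to realized costs. The additional error is governed by the hindsight gain. Up to constants, this gain also bounds from below the loss of every causal controller against competitors with free initial value. The numerical constants have not been optimized. Unbounded relative value functions are not covered and would require a weighted form of Lemma 8.
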